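# TRAINING AND TEST TOPICS IN BISECTING K-MEANS: A SHARP AGREEMENT THRESHOLD IN GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic-conditioned language model may label training conversations by bisecting k-means, and label test conversations by the nearest cluster mean at each level of the tree. We ask how often these two rules give one conversation the same topic. We answer for two Gaussian models, in the limit of an infinite corpus. For isotropic data in dimension $d$ with randomly started splits, we find the exact law of the tree down to depth $d$. When $k$ is large and $d\ge k^2$, the rules agree at level $k$ with probability of order $k^{-\gamma}\rho^k$, where $\rho\approx0.846$ and $\gamma\approx0.459$. The second model has a planted topic tree, in which each topic has its own axis with $\sigma^2>1$ times the background variance. Optimal splits recover this tree, and agreement then has a sharp threshold at $\sigma^2=\pi\ln2$. It stays bounded away from zero above the threshold and has order $k^{-1/2}$ at it. Below it, agreement decays exponentially, and we determine it up to constant factors.

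***Index Terms*—** Topic modeling, Bisecting k-means, Branching random walks

## 1. INTRODUCTION

Singh-Miller and Collins [1] condition a discriminative language model on topics learned by bisecting k-means [2]. A training conversation receives its topics by passing down a binary tree of 2-means splits. A test conversation with TF-IDF vector $x$ instead receives, at each level $k$, the topic

$$C^*=\arg\min_{C\text{ at level }k}\|x-\mu(C)\|,$$

where $\mu(C)$ is the mean of cluster $C$. Feature weights learned under the first rule are then applied under the second.

The rules can differ. Place five conversations on a line at $0,5,8,9,16$. The splits $\{0,5,8\}\,|\,\{9,16\}$, then $\{0\}\,|\,\{5,8\}$ and $\{9\}\,|\,\{16\}$, are all fixed points of 2-means. The conversation at 8 is trained in topic $\{5,8\}$. If it returns at test time it receives topic $\{9\}$, on the other side of the first split.

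In this paper we ask whether such conversations are exceptions or the majority. We work with Gaussian models and an infinite corpus, and make three contributions.

First, we solve the clustering algorithm of [1] exactly on isotropic Gaussian data, down to a depth equal to the dimension. Every randomly started split converges to a hyperplane through the origin, orthogonal to the cuts above it.

Second, we show that on these data the training and test topics separate within a few levels of the root, provided the dimension is at least the square of the depth. We find the probability of full agreement up to constant factors.

Third, we study data with a real topic hierarchy, which optimal splits recover exactly. Even then agreement tends to zero with depth, unless the variance along a topic's own axis exceeds $\pi\ln2\approx2.18$ times the background variance.

## 2. TOPIC ASSIGNMENTS

We use the following definitions.

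- A conversation is a random vector $X\in\mathbb R^d$. Cluster means are conditional expectations.
- A *2-means step* replaces a split of a cluster by the perpendicular bisector of the means of its two parts.
- A *random split* draws two independent points from the cluster, starts from their bisector, and takes the limit of 2-means steps, as in [1]. An *optimal split* minimizes squared error.
- Every cluster is split at every level, so level $k$ has $2^k$ clusters.
- The *training topic* of $X$ at level $k$ is the cluster containing it. The *test topic* is the cluster with the nearest mean.
- $a_k$ is the probability that the two coincide at level $k$, taken over $X$ and any random starts.

If the test topics at levels $1,\dots,k$ form a path in the tree, each is nearer than its sibling, so this is the training path. Hence $a_k$ also bounds the probability that the test topics are nested.

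### 2.1. Scores on a Tree

Put a number $\xi_v$ on each internal node $v$ of a binary tree. The *score* of a path from the root is the sum of $+\xi_v$ over its right turns and $-\xi_v$ over its left turns. The *greedy path* turns right exactly when $\xi_v>0$.

In both of our models, node $v$ has a cut $\langle u_v,x\rangle=0$, and the vectors $u_v$ along any path are orthonormal. Each level-$k$ mean is a fixed multiple of $\sum\pm u_v$, summed along its path, so all these means have the same length. With $\xi_v=\langle u_v,X\rangle$, the training topic is therefore the end of the greedy path. The test topic is the end of the highest-scoring path.

### 2.2. Constants

Let $\xi$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. Set

$$m=\mathbb E|\xi|=\sqrt{2/\pi},\qquad w=\sqrt{2\ln2},\qquad M(\theta)=\mathbb Ee^{\theta\sigma|\xi|}=2e^{\sigma^2\theta^2/2}\Phi(\sigma\theta).$$

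The condition $\sigma m<w$ is the same as $\sigma^2<\pi\ln2$. When it holds, let $\theta>0$ be the unique solution of $M'(\theta)/M(\theta)=w$, and define

$$\rho(\sigma)=M(\theta)e^{-w\theta}<1,\qquad \gamma(\sigma)=\frac32\Big(1-\frac{\theta}{w}\Big).$$

| $\sigma^2$ | 1 | 1.5 | 2 |
|---|---|---|---|
| $\rho$ | 0.846 | 0.967 | 0.998 |
| $\gamma$ | 0.459 | 1.085 | 1.416 |

**Table 1.** Values of the decay constants.

We write $f\asymp g$ when $f/g$ lies between two positive constants. These may depend on $\sigma$, but not on $k$ or $d$. All proofs are in the appendix.

## 3. DATA WITHOUT TOPICS

We first run the algorithm on data with no topic structure.

**Theorem 1.** *Let $X\sim N(0,I_d)$, and use random splits to depth $k\le d$. Almost surely every split converges, and the cut at node $v$ is $\langle u_v,x\rangle=0$. Given all directions chosen earlier, $u_v$ is uniform among the unit vectors orthogonal to the directions of the ancestors of $v$.*

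Each cluster is thus an orthant in its own random frame, with mean $m\sum\pm u_v$. Different branches use unrelated directions. The test rule can compare all the branches, while the training rule sees only one.

**Theorem 2.** *Let $X\sim N(0,I_d)$, and use random splits. There are absolute constants $C,c>0$ such that the following hold for all sufficiently large $k$ and all $d\ge k^2$.*

*(a) $a_k\asymp k^{-\gamma(1)}\rho(1)^k$.*

*(b) For $j\le k$, the level-$k$ test topic lies inside the level-$j$ training topic with probability at most $Ce^{-cj}$.*

*(c) The expected squared distance from $X$ to the mean of its level-$k$ training topic is $d-m^2k$. For its test topic it is $d-(2mw-m^2)k+O(\ln k)$. No set of $2^k$ centers achieves less than $d-w^2k$.*

The coefficients of $k$ in (c) are $0.637$, $1.242$ and $1.386$. The disagreement is therefore not a matter of near ties. With the same means, the test rule explains almost twice as much variance as the training rule.

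## 4. DATA WITH A TOPIC TREE

Disagreement might be blamed on clustering data that have no clusters, so we now plant a hierarchy. Take a binary tree of depth $D$, with one coordinate for each internal node. Draw independent standard normals $\xi_v$, and set

$$X_v=\begin{cases}\sigma\xi_v&\text{if }v\text{ is on the greedy path of }(\xi_v),\\ \xi_v&\text{otherwise.}\end{cases}$$

The greedy path lists the true topics of the conversation. Each topic has its own axis, whose sign selects the subtopic. Conversations in that topic vary more along this axis than other conversations do.

**Theorem 3.** *Fix $\sigma>1$. In the planted model, the optimal split at each node $v$ is unique up to null sets, and is the cut $x_v=0$. With these splits, $a_k$ does not depend on $D\ge k$, and*

$$a_k\asymp\begin{cases}1&\text{if }\sigma^2>\pi\ln2,\\ k^{-1/2}&\text{if }\sigma^2=\pi\ln2,\\ k^{-\gamma(\sigma)}\rho(\sigma)^k&\text{if }\sigma^2<\pi\ln2.\end{cases}$$

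Here the training rule is always correct, so every disagreement is an error of the test rule. Sibling means are $2\sigma m$ apart. The threshold says that this distance must exceed $2\sqrt{2\ln2}\approx2.35$ background standard deviations.

## 5. DISCUSSION

Suppose that, on isotropic data, all nodes of a level used the same direction. Each split would be just as good. The best score would then be found one sign at a time, and the two rules would agree exactly. In both models the disagreement arises because different topics are subdivided along different directions.

There are two simple ways to remove the mismatch. One can pass test conversations down the tree, or relabel the training conversations by the nearest mean. Theorem 3 favors the first when the hierarchy is real. Theorem 2(c) favors the second when the aim is small squared error.

Our results have limits. They concern Gaussian models and an infinite corpus. We do not show that random splits find the optimal splits of Theorem 3. The implied constants are not explicit, so we give no numerical prediction for the levels 2, 4 and 6 used in [1], or for word error rate.

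## 6. PREVIOUS WORK

Bisecting k-means is closely related to tree-structured vector quantization [3]. It is well known that descending such a tree need not find the nearest codeword, and refinement by ordinary k-means is considered in [2]. We know of no earlier determination of how often the two assignments agree. The convergence of a single split on ellipsoidal data is studied in [4]. Theorem 1 must also treat the truncated distributions inside the tree.

Recent work studies when descent in a k-d tree finds the nearest data point [5], and how k-means stalls on finite samples in high dimension [6]. In our setting the candidates are the tree's own means, and there is no sampling error.

The constant $\sqrt{2\ln2}$ is not new. It governs orthogonal tree codes [7] and the detection of a path with raised means in a binary tree [8], and the same mechanism locates our threshold. That random trees make good source codes under full search goes back to [9]. Greedy search on trees with random weights is studied in [10]. Our contribution is to show that bisecting k-means leads to a problem of this kind, and to find the agreement probability up to constants on both sides of the threshold and at it.

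The proofs use Aïdékon's theorem on branching random walks [11], together with tilting and barrier arguments that are standard in that subject [12]. The integration by parts in Theorem 1 is Stein's [13]. The density-crossing argument in Theorem 3 is due to Karlin and Novikoff [14].

## 7. CONCLUSION

We compared the two ways in which [1] assigns a topic to a conversation. In our Gaussian models their agreement reduces to asking whether a greedy path is also the best path. For isotropic data of high enough dimension, this is exponentially unlikely in the depth. For a planted hierarchy with optimal splits, agreement persists at all depths exactly when the variance ratio exceeds $\pi\ln2$.

## 8. REFERENCES

[1] N. Singh-Miller and M. Collins, "Conversation-based language modeling using a loss-sensitive perceptron algorithm," manuscript, MIT CSAIL.

[2] M. Steinbach, G. Karypis, and V. Kumar, "A comparison of document clustering techniques," in *KDD Workshop on Text Mining*, 2000.

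[3] A. Buzo, A. H. Gray, R. M. Gray, and J. D. Markel, "Speech coding based upon vector quantization," *IEEE Trans. ASSP*, vol. 28, 1980.

[4] S. M. Savaresi and D. L. Boley, "On the performance of bisecting K-means and PDDP," in *Proc. SIAM Conference on Data Mining*, 2001.

[5] M. Bazzani and S. Dasgupta, "Performance bounds for nearest neighbor search with k-d trees," arXiv:2605.11313, 2026.

[6] R. R. Lederman et al., "The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it," arXiv:2602.09936, 2026.

[7] A. J. Viterbi, "Orthogonal tree codes for communication in the presence of white Gaussian noise," *IEEE Trans. Communication Technology*, vol. 15, 1967.

[8] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[9] F. Jelinek, "Tree encoding of memoryless time-discrete sources with a fidelity criterion," *IEEE Trans. Information Theory*, vol. 15, 1969.

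[10] D. Aldous, "Greedy search on the binary tree with random edge-weights," *Combin. Probab. Comput.*, vol. 1, 1992.

[11] E. Aïdékon, "Convergence in law of the minimum of a branching random walk," *Ann. Probab.*, vol. 41, 2013.

[12] Z. Shi, *Branching Random Walks*, Springer, 2015.

[13] C. Stein, *Approximate Computation of Expectations*, IMS, 1986.

[14] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, 1963.

[15] M. V. Kozlov, "On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment," *Theory Probab. Appl.*, vol. 21, 1976.

[16] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, 1965.

## Appendix

Write $\bar\Phi=1-\Phi$. Positive constants $C,c$ may change from line to line.

Consider a cluster with mean $\mu$, and take expectations conditionally on it. Splitting off a part $S$ of mass $q$ lowers the squared error by the *gain*

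$$\frac{\|\mathbb E[(X-\mu)1_S]\|^2}{q(1-q)}.\tag{1}$$

A 2-means step never lowers the gain, and raises it unless the split is a fixed point.

### A.1. Proof of Theorem 1

By induction, and after changing signs, the cluster to be split is $\{x:\langle u_i,x\rangle>0,\ i\le j\}$, with $j<d$ and orthonormal $u_i$. On it $X-\mu=(Y,Z)$. Here the $j$ coordinates of $Y$ are independent copies of $|\xi|-m$, and $Z$ is an independent standard normal vector in the orthogonal complement of the $u_i$.

The two starting points almost surely have different $Z$-components. Their bisector therefore has the form

$$\langle u,Z\rangle+\langle y,Y\rangle=t,\tag{2}$$

where $u$ is a uniform unit vector in that complement. We show that $u$ never changes and that $(y,t)\to(0,0)$.

Let $S$ be the side on which the left side of (2) exceeds $t$, and put $T=t-\langle y,Y\rangle$. Then

$$\mathbb E[Z1_S]=u\,\mathbb E\varphi(T),\qquad \mathbb E[Y1_S]=\mathbb E[Y\bar\Phi(T)].$$

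The next cut is perpendicular to this pair of vectors. So it has the form (2) with the same $u$, and its parameters $(y',t')$ depend continuously on $(y,t)$.

For $h\ge0$ put $\tau(h)=1-m\bar\Phi(h)/\varphi(h)$. The function $\tau\varphi$ has derivative $-(h-m)\varphi(h)$ and vanishes at $0$ and $\infty$. Hence $0\le\tau<1$, and integration by parts in the $i$th coordinate gives

$$y_i'=\frac{\mathbb E[Y_i\bar\Phi(T)]}{\mathbb E\varphi(T)}=y_i\,\frac{\mathbb E[\tau(Y_i+m)\varphi(T)]}{\mathbb E\varphi(T)}.\tag{3}$$

The last fraction lies in $[0,1)$, so $y$ stays bounded.

By Cauchy–Schwarz, the gain is at most $\mathbb E[\|X-\mu\|^21_S]/(1-q)$. It thus tends to zero as $q\to0$, and by symmetry as $q\to1$. The gain starts positive and never falls, so $t$ stays bounded too. By compactness, the fraction in (3) stays below a constant less than 1. Therefore $y\to0$.

When $y=0$ we have $t'=\frac12(\eta(t)-\eta(-t))$, where $\eta=\varphi/\bar\Phi$. Now $\eta'=\eta(\eta-t)=1-\operatorname{Var}(\xi\mid\xi>t)$ lies in $(0,1)$. So $|t'|<|t|$ unless $t=0$, in which case $t'=0$.

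Let $t^*=\limsup|t_n|$ along the iteration. Choose a subsequence on which $|t_{n+1}|\to t^*$ and $t_n$ converges, say to $\tilde t$. If $\tilde t\ne0$, continuity gives $t^*<|\tilde t|\le t^*$, which is impossible. So $\tilde t=0$, and then $t^*=0$. ∎

The case $j=0$, $d=1$ shows that zero is the only fixed threshold for a standard normal. It is therefore the only optimal one, which by (1) means

$$\frac{\varphi(z)^2}{\Phi(z)\bar\Phi(z)}\le m^2,\quad\text{with equality only at }z=0.\tag{4}$$

### A.2. The Best Score

Let $B_n$ be the highest score at depth $n$ when the $\xi_v$ are independent standard normals. Put

$$\kappa=\frac3{2w},\qquad c_n=wn-\kappa\ln(n+1),\qquad \zeta_n=B_n-c_n.$$

The sequence $c_n$ is convex, and its increments lie in $[0,w]$.

We use the following theorem of [11]. Consider a supercritical, non-lattice branching random walk, in which siblings may be dependent. Suppose its first-generation positions $P$ satisfy $\mathbb E\sum e^{-P}=1$ and $\mathbb E\sum Pe^{-P}=0$, together with moment conditions that hold for two children with Gaussian marginals. Then its minimum at time $n$, less $\frac32\ln n$, converges in law.

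The positions $w^2n-w\cdot(\text{score})$ meet these conditions. So there is a $K$ with $\Pr(|\zeta_n|>K)\le1/6$ for all $n$.

**Lemma 1.** *For every $A>0$, and all $n\ge0$ and $y\ge0$,*

$$\Pr(\zeta_n>y)\le Ce^{-cy},\qquad \Pr(\zeta_n<-y)\le C_Ae^{-Ay}.$$

**Proof:** Each score at depth $j\ge1$ is $N(0,j)$. The expected fraction of nonnegative scores is $1/2$, so with probability at least $1/3$ that fraction is at least $1/4$. Let $p=\Pr(\zeta_n>K+wj)$. The subtrees at depth $j$ are independent, and $c_{n+j}\le c_n+wj$. Hence

$$\tfrac13\big(1-(1-p)^{2^j/4}\big)\le\Pr(\zeta_{n+j}>K)\le\tfrac16.$$

This gives $p\le4\cdot2^{-j}$, which proves the first bound.

For the second, the greedy path shows that $B_n\ge0$. We may thus assume that $y\le wn$ and that $y$ is large. Take $j=\lceil\sqrt y\rceil$, so that $j\le n$ and $wj+K\le y/2$. All scores at depth $j$ are at least $-y/2$, except with probability $2^je^{-y^2/(8j)}$. Some subtree at depth $j$ has best score at least $c_{n-j}-K\ge c_n-y/2$, except with probability $6^{-2^j}$. Both exceptional probabilities are $O(e^{-Ay})$. ∎

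### A.3. A Barrier Estimate

Let $V_n$ be a random walk from 0 whose steps have a density, mean zero and finite variance. We use two classical facts. By [15], for $y\ge0$,

$$\Pr\big(\min_{i\le n}V_i\ge-y\big)\le C(1+y)n^{-1/2},\qquad \Pr\big(\min_{i\le n}V_i\ge0\big)\ge cn^{-1/2}.\tag{5}$$

By [16], $\Pr(V_n\in[z,z+1])$ is at most $Cn^{-1/2}$ for all $z$. It is at least $cn^{-1/2}$ when $n$ is large and $|z|\le\sqrt n$.

**Lemma 2.** *Let $0=\delta_0\le\delta_1\le\cdots$ satisfy $\delta_i\le\kappa\ln(1+i)$. For $y,z\ge0$, let $\mathcal A_n$ be the event that $y+V_i+\delta_i\ge0$ for all $i\le n$. Then*

$$\Pr(\mathcal A_n)\le C(1+y)^2n^{-1/2},$$

$$\Pr\big(\mathcal A_n,\ y+V_n+\delta_n\in[z,z+1]\big)\le C(1+y)^2(1+z)n^{-3/2}.$$

**Proof:** We may assume $n\ge3$. Divide the steps into three nearly equal blocks. On the second event, the first block satisfies $\mathcal A_{\lfloor n/3\rfloor}$. The last block satisfies $V_n-V_{n-i}\le z+1$ throughout. Given these two blocks, the sum of the middle one must lie in a unit interval. So the second probability is at most

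$$C\Pr(\mathcal A_{\lfloor n/3\rfloor})\,(1+z)/n.\tag{6}$$

It remains to prove the first bound. Apply (6) to $-V$ with $y=0$ and $\delta\equiv0$, use (5), and sum over $z$. For any $b\ge0$ this gives

$$\Pr\big(\max_{i\le n}V_i\le0,\ V_n\ge-b\big)\le C(1+b)^2n^{-3/2}.$$

Now split $\mathcal A_n$ according to the time $i$ at which $V$ is smallest. The first $i$ steps, reversed, form a nonpositive walk ending at or above $-y-\kappa\ln(1+i)$. The remaining steps form a nonnegative walk. Thus

$$\Pr(\mathcal A_n)\le C\sum_{i=0}^n\frac{(1+y+\ln(1+i))^2}{(1+i)^{3/2}(n-i+1)^{1/2}}\le C(1+y)^2n^{-1/2}.\qquad∎$$

### A.4. When the Greedy Path Wins

Take independent standard normals on a tree of depth $k$, and multiply those on the greedy path by $\sigma\ge1$. Let $p_k(s)$ be the probability that every other leaf scores at most $s$ more than the greedy leaf.

Number the nodes of the greedy path from the bottom, and call their absolute values $x_1,\dots,x_k$. These are independent copies of $\sigma|\xi|$. Put $R_n=x_1+\dots+x_n$. From node $n$ the greedy path collects $R_n$, while the best path that turns the other way collects $-x_n+B'_{n-1}$. The $B'_{n-1}$ are copies of $B_{n-1}$, independent of each other and of the $x_i$. Hence

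$$p_k(s)=\Pr\big(B'_{n-1}\le R_n+x_n+s\ \text{ for all }n\le k\big).$$

**Lemma 3.** *Fix $\sigma\ge1$ and a real $s$. Then $p_k(s)$ has order $1$, $k^{-1/2}$ or $k^{-\gamma}\rho^k$, according as $\sigma m>w$, $\sigma m=w$ or $\sigma m<w$. The implied constants may depend on $s$.*

**Proof:** Let $U_n=R_n-c_n$, so that $U_0=0$. Conditioning on the $x_i$ gives $p_k(s)=\mathbb E\,\Pi$, where

$$\Pi=\prod_{n=1}^kF_n,\qquad F_n=\Pr\big(\zeta_{n-1}\le U_n+x_n+s+c_n-c_{n-1}\mid x_1,\dots,x_k\big).$$

Here $\zeta_{n-1}$ is independent of the $x_i$. We first bound $\Pi$ in both directions.

By Lemma 1 there is a constant $\Lambda\ge0$ such that

$$U_n\ge\Lambda\quad\Longrightarrow\quad F_n\ge\tfrac12\ \text{ and }\ -\ln F_n\le Ce^{-cU_n}.\tag{7}$$

Next let $L=-\min_{0\le n\le k}U_n$. If $L>0$, the minimum is attained at some $n\ge1$. There $U_n\le U_{n-1}$, so $x_n\le w$ and $F_n\le\Pr(\zeta_{n-1}\le-L+s+2w)$, with $L$ held fixed. By Lemma 1, for every $A$,

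$$\Pi\le C_Ae^{-AL}.\tag{8}$$

*The case $\sigma m>w$.* Choose $w'$ strictly between $w$ and $\sigma m$. With positive probability, $x_1\ge\Lambda+w'$ and $\sum_{i=2}^n(x_i-w')\ge0$ for all $n$. On this event $U_n\ge\Lambda+(w'-w)n$. By (7), $\Pi$ is then bounded below independently of $k$.

*Change of measure.* In the other two cases, reweight the density of each $x_i$ by $e^{\theta x_i}/M(\theta)$. When $\sigma m=w$, take $\theta=0$ and $\rho=1$. Under the new law $V_n=R_n-wn$ has mean zero, and $U_n=V_n+\kappa\ln(n+1)$. Lemma 2 applies to $U$ started from any time. Moreover

$$p_k(s)=\rho^k(k+1)^{\theta\kappa}\,\mathbb E_\theta\big[e^{-\theta U_k}\Pi\big].\tag{9}$$

We show that the last expectation has order $k^{-3/2}$ if $\theta>0$, and order $k^{-1/2}$ if $\theta=0$. Since $\gamma=\frac32-\theta\kappa$, this proves the lemma. As $p_k(s)>0$, it suffices to treat large $k$.

*Upper bounds.* Split according to $L\in[l,l+1)$, and use (8) with $A=\theta+1$. If $\theta=0$, the first bound of Lemma 2 gives

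$$\mathbb E\,\Pi\le C\sum_{l\ge0}e^{-l}(l+2)^2k^{-1/2}\le Ck^{-1/2}.$$

If $\theta>0$, split also according to $l+1+U_k\in[z,z+1]$. The second bound gives

$$\mathbb E_\theta[e^{-\theta U_k}\Pi]\le C\sum_{l,z\ge0}e^{-l-\theta z}(l+2)^2(1+z)k^{-3/2}\le Ck^{-3/2}.$$

*Lower bound for $\theta>0$.* Put $\bar x=(c_k-c_1)/(k-1)$. Let $\mathcal E$ be the event that

- $U_1\in[\Lambda,\Lambda+1]$,
- $\sum_{i=2}^n(x_i-\bar x)\ge0$ for all $n\le k$, and
- $\sum_{i=2}^k(x_i-\bar x)\le1$.

The full sum lies in $[0,1]$ with probability at least $ck^{-1/2}$, because $(k-1)(\bar x-w)=O(\ln k)$. When it does, some cyclic shift of its terms has all partial sums nonnegative. Hence $\Pr_\theta(\mathcal E)\ge ck^{-3/2}$.

By convexity, $c_n-c_1\le(n-1)\bar x$. So on $\mathcal E$ we have $U_n\ge\Lambda$ for $1\le n\le k$, and $U_k\le\Lambda+2$. Split according to $U_n\in[z,z+1]$, and apply the second bound of Lemma 2 before and after time $n$:

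$$\sum_{n=1}^k\mathbb E_\theta[e^{-cU_n};\mathcal E]\le C\sum_{n=1}^k\sum_{z\ge0}\frac{e^{-cz}(1+z)^3}{n^{3/2}(k-n+1)^{3/2}}\le Ck^{-3/2}.$$

By (7), $\mathbb E_\theta[-\ln\Pi\mid\mathcal E]\le C$. Jensen's inequality now gives $\mathbb E_\theta[e^{-\theta U_k}\Pi]\ge c\Pr_\theta(\mathcal E)\ge ck^{-3/2}$.

*Lower bound for $\theta=0$.* Let $\mathcal E$ be the event that $U_1\ge\Lambda$ and $V_n\ge V_1$ for $1\le n\le k$. On it $U_n\ge\Lambda$, and by (5) its probability is at least $ck^{-1/2}$. Argue as above, using the first bound of Lemma 2 after time $n$. The sum becomes at most $C\sum_nn^{-3/2}(k-n+1)^{-1/2}\le Ck^{-1/2}$, and Jensen's inequality applies again. ∎

### A.5. Proof of Theorem 3

Assume the splits above $v$ are the planted ones, and condition on the cluster of $v$. List the nodes with ancestors before descendants. The coordinates at the ancestors of $v$ are independent copies of $\pm\sigma|\xi|$, with fixed signs. Given the earlier coordinates, every other coordinate is centered normal with standard deviation $1$ or $\sigma$. Only at $v$ is it always $\sigma$.

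We claim that for every unit vector $e$ and every real $t$,

$$\mathbb E\big(\langle e,X-\mu\rangle-t\big)_+\le\mathbb E(\sigma\xi-t)_+,\tag{10}$$

with strict inequality unless $e$ lies along the axis of $v$.

To prove this, replace the coordinates of $X-\mu$ by independent copies of $\sigma\xi$, one at a time from last to first. For any $b$, the quantity $\mathbb E(b+r\xi)_+$ is strictly increasing in $|r|$. So replacing a normal coordinate other than $v$ strictly raises the left side whenever $e$ has a nonzero entry there.

For an ancestor coordinate, consider $G(t)=\mathbb E(\xi-t)_+-\mathbb E(|\xi|-m-t)_+$. Its second derivative is $\varphi(t)-2\varphi(t+m)1_{t>-m}$, whose signs are $+,-,+$ in that order. Both $G$ and $G'$ vanish at $\pm\infty$. So $G$ is positive on the two outer intervals, where it is convex, and hence on the middle one, where it is concave. Since both variables have mean zero, the same strict comparison holds after changing their signs. This proves (10).

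Now let $S$ be any part of mass $q=\bar\Phi(z)$ with positive gain. Let $e$ be the direction of $\mathbb E[(X-\mu)1_S]$, and put $W=\langle e,X-\mu\rangle$. By (10),

$$\mathbb E[W1_S]\le\sigma zq+\mathbb E(W-\sigma z)_+\le\sigma\varphi(z).$$

By (1) and (4), the gain is at most $\sigma^2m^2$. Equality forces $z=0$, $e$ along the axis of $v$, and $S=\{W>0\}$ up to a null set. The cut $x_v=0$ attains this gain, because the means of its two sides differ only in coordinate $v$. It is therefore the unique optimal split.

A level-$k$ mean has entries $\pm\sigma m$ along its path and zeros elsewhere. Section 2.1 gives $a_k=p_k(0)$, and Lemma 3 completes the proof. ∎

### A.6. Proof of Theorem 2

By Theorem 1 and Section 2.1, we must study the scores built from $\xi_v=\langle u_v,X\rangle$. Rescaling $X$ changes neither topic, so first normalize to $\|X\|^2=d$.

Let $v$ have depth $j$. The component of $X$ orthogonal to the directions of its ancestors has length $r_v$, where $r_v^2=d-\sum_{v'\text{ above }v}\xi_{v'}^2$. By Theorem 1 we can realize the joint law of the $\xi_v$ as

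$$\xi_v=r_v\,g_v/\ell_v.$$

Here $g_v$ is the first coordinate, and $\ell_v$ the length, of a standard normal vector in $\mathbb R^{d-j}$. These vectors are independent for different nodes.

Put $\epsilon_v=\ell_v-\sqrt{d-j}$. Gaussian concentration gives $\mathbb E\exp(c(g_v^2+\epsilon_v^2))\le2$ for an absolute $c$. By Markov's inequality and a union bound, with probability at least $1-e^{-k}$ every path satisfies

$$\sum(g_v^2+\epsilon_v^2)\le Ck.$$

On this event, for large $k$ and $d\ge k^2$, we have $\ell_v\ge\sqrt d/2$. Then $|\xi_v|\le2|g_v|$ and $r_v^2=d-O(k)$, so $r_v/\ell_v=1+O(k/d+|\epsilon_v|/\sqrt d)$. By Cauchy–Schwarz, along every path

$$\sum|\xi_v-g_v|\le C\Big(\frac{k^2}d+\frac k{\sqrt d}\Big)\le\frac s2,\tag{11}$$

for an absolute constant $s$. Also $\xi_v$ and $g_v$ have the same sign, so they define the same greedy path.

*(a)* By (11), with $\sigma=1$,

$$p_k(-s)-e^{-k}\le a_k\le p_k(s)+e^{-k}.$$

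Since $\rho(1)>e^{-1}$, Lemma 3 gives the result.

*(b)* Let $S_j$ be the $g$-score of the first $j$ greedy steps. Let $B'$ be the best $g$-score in the subtree they reach, which has the law of $B_{k-j}$. When (11) holds, the event in (b) implies $S_j+B'\ge B_k-s$.

Put $\beta=(w-m)/4>0$. By the Chernoff bound and Lemma 1, except with probability $Ce^{-cj}$,

$$S_j\le(m+\beta)j,\qquad B'\le c_{k-j}+\beta j,\qquad B_k\ge c_k-\beta j.$$

Also $c_k-c_{k-j}\ge wj-\kappa\ln(1+j)$. Together these force $\beta j\le s+\kappa\ln(1+j)$, which fails once $j$ exceeds a constant. Smaller $j$ are covered by enlarging $C$.

*(c)* Every level-$k$ mean has squared length $m^2k$. The training topic therefore has expected squared error $d-m^2k$. The test topic has error $d+m^2k-2m\,\mathbb EB^*$, where $B^*$ is the best score for the unnormalized $X$.

We have $B^*=\|X\|\tilde B/\sqrt d$, where the normalized best score $\tilde B$ is independent of $\|X\|$. Given the tree, $B^*$ is the maximum of $2^k$ variables with law $N(0,k)$. So $\mathbb E\tilde B^2=\mathbb E(B^*)^2=O(k^2)$, and likewise $\mathbb EB_k^2=O(k^2)$. By (11), with Cauchy–Schwarz on the exceptional event, $\mathbb E\tilde B=\mathbb EB_k+O(1)$. Lemma 1 gives $\mathbb EB_k=wk+O(\ln k)$. Since $\mathbb E\|X\|/\sqrt d=1+O(1/d)$, we obtain $\mathbb EB^*=wk+O(\ln k)$.

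Finally, for any $2^k$ centers $\mu_i$, Jensen's inequality gives

$$d-\mathbb E\min_i\|X-\mu_i\|^2=\mathbb E\max_i\big(2\langle X,\mu_i\rangle-\|\mu_i\|^2\big)\le2\ln\sum_i\mathbb Ee^{\langle X,\mu_i\rangle-\|\mu_i\|^2/2}=w^2k.\qquad∎$$
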